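\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{cite}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{An elementary convergence proof for the semismooth Newton based augmented Lagrangian method for support vector machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Training a support vector machine (SVM) leads to a convex quadratic program with one linear equation and a box constraint. Niu, Wang, Tang, Wang and Song solved it by an inexact augmented Lagrangian method, and showed that the primal and dual iterates converge at a linear rate that improves with the penalty parameter. Their proof rests on the theories of polyhedral multifunctions and of the proximal point algorithm. In this paper, we give a short self-contained proof that needs neither. A global primal-dual error bound is checked at the vertices of finitely many polytopes, and a descent inequality is obtained by completing a square. The whole theorem follows from these two inequalities. The proof also shows that one of the two stopping criteria, the summability of the tolerances and the restriction on the initial point can be dropped.
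\end{abstract}

\textbf{Keywords}: support vector machines, augmented Lagrangian method, error bound, linear convergence

\section{Introduction}

Support vector machines (SVMs) are commonly trained through their dual problems. We recall two examples, with a positive semidefinite kernel matrix $H$, responses $y_i$ and a parameter $C>0$.
\begin{itemize}
\item Support vector classification \cite{CV}. Here $y_i=\pm1$, and one minimizes $\frac12\sum_{i,j}y_iy_jH_{ij}x_ix_j-\sum_ix_i$ subject to $\sum_iy_ix_i=0$ and $0\le x_i\le C$.
\item Support vector regression \cite{Vapnik}. One minimizes $\frac12(x-x')^TH(x-x')$ plus a linear function, subject to $\sum_i(x_i-x_i')=0$ and $0\le x_i,x_i'\le C$.
\end{itemize}
Both are instances of
\begin{equation}\label{qp}
\min_{x\in F}\ \tfrac12\langle x,Qx\rangle+\langle c,x\rangle,
\qquad F:=\{x\in\R^n\mid a^Tx=d,\ l\le x\le u\},
\end{equation}
where $Q$ is symmetric positive semidefinite and $F$ is a nonempty bounded polyhedron.

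Niu, Wang, Tang, Wang and Song \cite{Niu} proposed to solve \eqref{qp} by a sparse semismooth Newton based augmented Lagrangian (SSsNAL) method. Their main theorem \cite[Theorem 1]{Niu} asserts that the primal and dual iterates converge, that the distance to the primal solution set contracts by an explicit factor, and that the dual error is bounded by an explicit multiple of the primal step.

The existing proof has two layers. The first is an error bound. It comes from Sun's characterization of piecewise linear-quadratic functions \cite{Sun}, Robinson's theorem on polyhedral multifunctions \cite{Robinson}, and a passage from local to semilocal bounds. The second layer treats the method as an inexact proximal point algorithm. It uses Rockafellar's duality and convergence theorems \cite{RockALM,RockPPA}, Luque's rate analysis \cite{Luque} in the form of \cite[Lemma 4.1]{Zhang}, and a Danskin-type theorem for the dual estimate. The most economical version of this route that we know is that of Li, Sun and Toh \cite[Section 2]{LST}. It makes the passage to semilocal bounds very short, but it keeps Robinson's theorem and the proximal point theory. Global error bounds covering SVM duals \cite{WangLin}, and nonlocal ones for piecewise affine functions \cite{Dolgopolik}, are also known. They are derived from Hoffman's theorem \cite{Hoffman}.

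Another line of work analyzes relative stopping criteria directly. Solodov and Svaiter \cite{SS} obtained Fej\'er-type descent inequalities from such criteria. Tomioka, Suzuki and Sugiyama \cite{TSS} proved global rates for a dual augmented Lagrangian method under the analogue of the criterion used here, assuming a growth condition. Zhao and Chen \cite{ZC} assumed a local primal-dual error bound and, under a different criterion, deduced an eventual linear rate for large penalty parameters. In these rate theorems the regularity of the problem is a hypothesis, so the first layer must still be supplied.

In this paper, we prove the theorem of \cite{Niu}, including the error bound, from first principles. We use only the first-order optimality condition for convex minimization and the fact that the bounded polyhedra are exactly the convex hulls of finite sets. Three observations keep the proof short.
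\begin{itemize}
\item[(I)] The distance to the Karush--Kuhn--Tucker (KKT) set is convex, and the $\ell_1$ norm of the KKT residual is piecewise affine. An inequality between them need only be checked at finitely many vertices. This replaces the theorems of Sun, Robinson and Hoffman.
\item[(II)] Each iterate satisfies the normal cone condition of the KKT system exactly, and its other residuals are controlled by the step length. So one application of the error bound estimates both the primal and the dual error.
\item[(III)] Completing a square shows that the squared distance to every solution decreases by at least half the squared step length. Together with (II), this gives convergence and the rate. No comparison with an exact subproblem solution is needed, and there are no accumulated errors to track.
\end{itemize}
The individual devices have precedents. Vertex arguments are familiar from exact penalization in concave programming \cite{LPM,LPN}, and large residuals are handled much as in \cite[Lemma 2]{LST}. The inequality in (III) is of the type found in \cite{SS,TSS}, and the step length is eliminated as in \cite{Luque,ZC}. Our contribution is to apply the vertex argument directly to the KKT system, and to combine these devices into a complete proof that avoids both layers above.

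Section \ref{sec:prelim} describes the KKT set and proves the error bound. Section \ref{sec:method} recalls the method, proves the theorem and discusses its constants. Section \ref{sec:conclusion} contains closing comments.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\Pi_A$ for the projection onto a closed convex set $A$, and $\|v\|_Q^2:=\langle v,Qv\rangle$. Let $\lambda$ be the smallest nonzero eigenvalue of $Q$ (any positive number if $Q=0$). Diagonalizing $Q$ gives
\begin{equation}\label{eig}
\lambda\|v\|_Q^2\le\|Qv\|^2\qquad\forall\,v\in\R^n.
\end{equation}
The indicator and support functions of $F$ are $\delta_F$ and $\delta_F^*$. The normal cone at $x\in F$ is $N(x):=\{z\mid\langle z,x'-x\rangle\le0\ \ \forall\,x'\in F\}$, and $N(x):=\emptyset$ for $x\notin F$. Adding two of the defining inequalities gives
\begin{equation}\label{mono}
\langle z-z',x-x'\rangle\ge0\qquad\forall\,z\in N(x),\ z'\in N(x').
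\end{equation}

\section{Preliminaries}\label{sec:prelim}

This section provides the one error bound that we need. Following \cite{Niu}, write \eqref{qp} and its restricted dual as
\begin{align*}
(\mathbf P)\qquad&\min_x\ \Big\{f(x):=\tfrac12\|x\|_Q^2+\langle c,x\rangle+\delta_F(x)\Big\},\\
(\mathbf D)\qquad&\min_{w,z}\ \Big\{\tfrac12\|w\|_Q^2+\delta_F^*(z)\ \Big|\ Qw+z+c=0,\ w\in\Ran(Q)\Big\}.
\end{align*}
The solution set $\Omega_P$ of $(\mathbf P)$ is nonempty, compact and convex. It consists of the points $x$ with $0\in\partial f(x)=Qx+c+N(x)$. The KKT system is
\begin{equation}\label{kkt}
w\in\Ran(Q),\qquad z\in N(x),\qquad Qw=Qx,\qquad Qw+z+c=0.
\end{equation}
Thus $(\bar w,\bar z,\bar x)$ solves \eqref{kkt} exactly when $\bar x\in\Omega_P$, $\bar w=\Pi_{\Ran(Q)}(\bar x)$ and $\bar z=-Q\bar x-c$. For such a triple and any $(w,z)$ feasible for $(\mathbf D)$, substituting $c=-Qw-z$ gives
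\[
\tfrac12\|w\|_Q^2+\delta_F^*(z)+f(\bar x)=\tfrac12\|w-\bar w\|_Q^2+\big(\delta_F^*(z)-\langle z,\bar x\rangle\big).
\]
Both terms on the right are nonnegative and vanish at $(\bar w,\bar z)$, and the first vanishes at no other feasible point. Hence $(\bar w,\bar z)$ is the unique solution $(w^*,z^*)$ of $(\mathbf D)$, and the solution set of \eqref{kkt} is the convex set
\[
S=\{(w^*,z^*)\}\times\Omega_P.
\]

To measure the violation of \eqref{kkt}, define the set
\[
G:=\{(w,z,x,y)\in\R^{4n}\mid w\in\Ran(Q),\ y\in F,\ z\in N(y)\}
\]
and the affine map
\[
R(w,z,x,y)=(R_1,R_2,R_3):=\big(Q(w-x),\ y-x,\ Qw+z+c\big).
\]

\begin{proposition}\label{prop:eb}
There is a constant $\kappa>0$ such that
\begin{equation}\label{eb}
\dist\big((w,z,x),S\big)\le\kappa\,\|R(w,z,x,y)\|\qquad\forall\,(w,z,x,y)\in G.
\end{equation}
\end{proposition}

\begin{proof}
Write $g=(w,z,x,y)$, and let $\phi(g)$ be the left side of \eqref{eb}. The function $\phi$ is convex, and it vanishes at every $g\in G$ with $R(g)=0$. By the equivalence of norms, it suffices to bound $\phi$ by a multiple of $\|R\|_1$.

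On $G$ we have $x=y-R_2$, $Qw=Qx+R_1$ and $z=R_3-Qw-c$. Since $y$ lies in the bounded set $F$ and $Q$ is invertible on $\Ran(Q)$, there is a constant $\beta$ with
\[
\|g\|+\phi(g)\le\beta\,\big(1+\|R(g)\|_1\big)\qquad\forall\,g\in G.
\]
This settles the case $\|R(g)\|_1\ge1$. It also shows that $G_1:=\{g\in G\mid\|R(g)\|_1\le1\}$ is bounded.

Let $V$ be the vertex set of $F$. The relation $z\in N(y)$ says that $y$ maximizes $\langle z,\cdot\rangle$ on $F$. Equivalently, for some nonempty $W\subseteq V$,
\[
y\in\conv W\qquad\text{and}\qquad\langle z,v-v'\rangle\le0\quad\forall\,v\in V,\ v'\in W.
\]
Split $G_1$ according to the choice of $W$ and of a closed orthant containing $R(g)$. This writes $G_1$ as a finite union of bounded polyhedra, on each of which $\|R\|_1$ is affine. At each of their finitely many vertices, either $\|R\|_1>0$ or $\phi=0$. So for some $\gamma>0$ we have $\phi-\gamma\|R\|_1\le0$ at all these vertices. This function is convex on each of the polyhedra, and is therefore nonpositive on all of $G_1$.
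\end{proof}

\section{Convergence of the SSsNAL method for the SVM problems}\label{sec:method}

We now recall the outer iteration of the method and prove the theorem. Afterwards we compare our constants with those of \cite{Niu}.

\subsection{The convergence theorem for the problem (D)}

Given $x^k$ and $\sigma_k>0$, put $b(w):=x^k-\sigma_k(Qw+c)$. The inner objective of the method, which is the augmented Lagrangian of $(\mathbf D)$ minimized over $z$, is
\[
\psi^k(w):=\tfrac12\|w\|_Q^2+\frac1{2\sigma_k}\Big(\|b(w)\|^2-\dist(b(w),F)^2-\|x^k\|^2\Big).
\]
Its gradient is $\nabla\psi^k(w)=Qw-Q\,\Pi_F(b(w))$.

\medskip
\noindent\textbf{Algorithm 1} (the SSsNAL method \cite{Niu}). Start from any $x^0\in\R^n$, and repeat the following for $k=0,1,2,\dots$

\smallskip
\noindent\textbf{Step 1.} Find an approximate minimizer $w^{k+1}\in\Ran(Q)$ of $\psi^k$.

\noindent\textbf{Step 2.} Set
\begin{equation}\label{update}
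x^{k+1}=\Pi_F\big(b(w^{k+1})\big),\qquad z^{k+1}=\big(b(w^{k+1})-x^{k+1}\big)/\sigma_k,
\end{equation}
and choose $\sigma_{k+1}$.
\medskip

In \cite{Niu}, Step 1 is carried out by a semismooth Newton method. It is stopped when
\begin{align*}
(\mathrm A')\qquad&\|\nabla\psi^k(w^{k+1})\|\le\epsilon_k\sqrt{\lambda/\sigma_k},\\
(\mathrm B')\qquad&\|\nabla\psi^k(w^{k+1})\|\le\delta_k\sqrt{\lambda/\sigma_k}\;\|x^{k+1}-x^k\|,
\end{align*}
where $\{\epsilon_k\}$ and $\{\delta_k\}$ are nonnegative and summable. The usual conventions $\delta_k<1$ and $\sigma_k\uparrow\sigma_\infty\le+\infty$ are implicit in the rate formulas of \cite{Niu} and explicit in \cite{Zhang}. The following theorem has all the conclusions of \cite[Theorem 1]{Niu} under fewer hypotheses.

\begin{theorem}\label{thm:main}
Suppose that Algorithm 1 is run under $(\mathrm B')$, with $0\le\delta_k<1$ and $\inf_k\sigma_k>0$. Then $x^k\to x^*$ for some $x^*\in\Omega_P$, and $(w^k,z^k)\to(w^*,z^*)$. For all $k\ge0$,
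\begin{subequations}
\begin{align}
\dist(x^{k+1},\Omega_P)&\le\mu_k\dist(x^k,\Omega_P),\label{primal}\\
\|(w^{k+1},z^{k+1})-(w^*,z^*)\|&\le\mu_k'\,\|x^{k+1}-x^k\|,\label{dual}
\end{align}
\end{subequations}
where
\[
\mu_k:=\frac{\delta_k+(1+\delta_k)\kappa_f/\sqrt{\kappa_f^2+\sigma_k^2}}{1-\delta_k},
\qquad
\mu_k':=\kappa_l\sqrt{\frac1{\sigma_k^2}+\frac{\lambda\delta_k^2}{\sigma_k}},
\]
with $\kappa_l:=\kappa$, $\kappa_f:=\max\{\kappa,\lambda\kappa^2/2\}$ and $\kappa$ from Proposition \ref{prop:eb}. If $\delta_k\to0$ and $\sigma_k\to\sigma_\infty$, then $\mu_k\to\kappa_f/\sqrt{\kappa_f^2+\sigma_\infty^2}$ and $\mu_k'\to\kappa_l/\sigma_\infty$. Both limits are $0$ when $\sigma_\infty=+\infty$.
\end{theorem}

\begin{proof}
Let $D_k:=\dist(x^k,\Omega_P)$. For a fixed $k$, abbreviate
\[
(w,z,x):=(w^{k+1},z^{k+1},x^{k+1}),\qquad s:=x^k-x^{k+1},\qquad\sigma:=\sigma_k,\qquad\delta:=\delta_k.
\]
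By \eqref{update} and $(\mathrm B')$,
\begin{equation}\label{facts}
z\in N(x),\qquad Qw+z+c=\frac s\sigma,\qquad\|Q(w-x)\|^2\le\frac{\lambda\delta^2}{\sigma}\|s\|^2.
\end{equation}

\emph{The error inequality.} Proposition \ref{prop:eb} with $y=x$, together with \eqref{facts}, gives
\begin{equation}\label{error}
\|(w,z)-(w^*,z^*)\|^2+D_{k+1}^2\le(\mu_k')^2\|s\|^2.
\end{equation}
This proves \eqref{dual}.

\emph{The descent inequality.} Let $p\in F$ and $q\in\partial f(p)$. Apply \eqref{mono} to $s/\sigma-Qw-c\in N(x)$ and $q-Qp-c\in N(p)$, and complete the square:
\begin{equation}\label{square}
\begin{split}
\langle s-\sigma q,x-p\rangle&\ge\sigma\langle Q(w-p),x-p\rangle\\
&=\sigma\Big\|\frac{w+x}2-p\Big\|_Q^2-\frac\sigma4\|w-x\|_Q^2\ \ge\ -\frac{\delta^2}4\|s\|^2.
\end{split}
\end{equation}
The last step uses \eqref{eig} and \eqref{facts}. Taking $p\in\Omega_P$ and $q=0$, and expanding $\|x^k-p\|^2=\|(x-p)+s\|^2$, we obtain
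\begin{equation}\label{descent}
\|x^k-p\|^2\ge\|x^{k+1}-p\|^2+\Big(1-\frac{\delta^2}2\Big)\|s\|^2\qquad\forall\,p\in\Omega_P.
\end{equation}

\emph{Convergence.} Summing \eqref{descent} over $k$ shows that $x^{k+1}-x^k\to0$. Since $\{\mu_k'\}$ is bounded, \eqref{error} gives $(w^k,z^k)\to(w^*,z^*)$ and $D_k\to0$. Hence $\{x^k\}$ has a cluster point $x^*$ in the compact set $\Omega_P$. By \eqref{descent}, $\|x^k-x^*\|$ is nonincreasing, so $x^k\to x^*$.

\emph{The rate.} Put $t:=\kappa_f/\sigma$. The choice of $\kappa_f$ gives $(\mu_k')^2\le t^2+2t\delta^2\le(t+\delta)^2$, so $\|s\|\ge D_{k+1}/(t+\delta)$ by \eqref{error}. Insert this in \eqref{descent} with $p=\Pi_{\Omega_P}(x^k)$:
\[
D_k^2\ge\Big(1+\frac{1-\delta^2/2}{(t+\delta)^2}\Big)D_{k+1}^2\ge\frac{1+t^2}{(t+\delta)^2}\,D_{k+1}^2.
\]
Therefore $D_{k+1}\le\big(\delta+t/\sqrt{1+t^2}\big)D_k\le\mu_kD_k$, which is \eqref{primal}. The limits of $\mu_k$ and $\mu_k'$ follow from their formulas.
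\end{proof}

\begin{remark}\label{rem:sharp}
Eliminating $\|s\|$ between \eqref{error} and \eqref{descent} directly gives
\[
D_{k+1}\le\frac{\mu_k'}{\sqrt{(\mu_k')^2+1/2}}\,D_k.
\]
This factor stays uniformly below $1$ from the first iteration on, whereas $\mu_k$ may exceed $1$. It tends to $0$ when $\sigma_k\to+\infty$, even if $\delta_k$ is constant. The same behavior was established in \cite{TSS} under the growth condition assumed there.
\end{remark}

\subsection{The constants in the convergence rates}

The proof of Theorem \ref{thm:main} is complete. Here we check that its constants are of the kind required in \cite{Niu}. That paper uses the operator $\cT_f=\partial f$ and the operator $\cT_l$ associated with the Lagrangian of $(\mathbf D)$. Explicitly,
\[
\cT_l(w,z,x)=\{R(w,z,x,y)+(h,0,0)\mid(w,z,x,y)\in G,\ Qh=0\}.
\]
Given $r>0$ and a ball $B_r$ of radius $r$ centered at a point of $S$, the constants $\kappa_f(r)$ and $\kappa_l(r)$ of \cite[Proposition 4]{Niu} are positive numbers for which
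\begin{subequations}\label{semi}
\begin{align}
\dist(x,\Omega_P)&\le\kappa_f(r)\dist\big(0,\cT_f(x)\big)&&\text{if }\dist(x,\Omega_P)\le r,\label{semif}\\
\dist\big((w,z,x),S\big)&\le\kappa_l(r)\dist\big(0,\cT_l(w,z,x)\big)&&\text{if }(w,z,x)\in B_r.\label{semil}
\end{align}
\end{subequations}
Our $\kappa_f$ and $\kappa_l$ satisfy \eqref{semi} for every $r$ at once. Indeed, \eqref{semil} follows from \eqref{eb}, because $h$ is orthogonal to $R_1$. For \eqref{semif}, let $q\in\partial f(x)$ and apply \eqref{eb} to $(\Pi_{\Ran(Q)}(x),\,q-Qx-c,\,x,\,x)$, where $R=(0,0,q)$. Thus Theorem \ref{thm:main} gives \cite[Theorem 1]{Niu} with $\kappa_f(r)=\kappa_f$ and $\kappa_l(r)=\kappa_l$, and without its hypothesis $\dist(x^0,\Omega_P)\le r-\sum_k\epsilon_k$.

Smaller constants that are valid only for a given radius can also be used. For the primal rate, we combine \eqref{square} with Luque's estimate for an exact proximal step \cite{Luque}.

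\begin{proposition}\label{prop:local}
In the setting of Theorem \ref{thm:main}, let $\kappa_f(r)$ and $\kappa_l(r)$ be any positive constants satisfying \eqref{semi}.

$(a)$ If $\dist(x^0,\Omega_P)\le r$, then \eqref{primal} holds for all $k\ge0$ with $\kappa_f(r)$ in place of $\kappa_f$.

$(b)$ If $(w^{k+1},z^{k+1},x^{k+1})\in B_r$, then \eqref{dual} holds with $\kappa_l(r)$ in place of $\kappa_l$.
\end{proposition}

\begin{proof}
We keep the notation of the preceding proof. Part $(b)$ follows from \eqref{semil} and \eqref{facts}, since $R(w,z,x,x)\in\cT_l(w,z,x)$.

For $(a)$, note that \eqref{descent} gives $D_k\le r$ and $\|s\|\le\sqrt2D_k$. Let $p$ minimize $f+\|\cdot-x^k\|^2/(2\sigma)$, so that $q:=(x^k-p)/\sigma\in\partial f(p)$. Then $s-\sigma q=p-x$, and \eqref{square} yields $\|x-p\|\le\delta\|s\|/2\le\delta D_k$. For $\bar x=\Pi_{\Omega_P}(x^k)$ we have $\langle q,p-\bar x\rangle\ge f(p)-f(\bar x)\ge0$, and so
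\[
D_k^2=\|\sigma q+(p-\bar x)\|^2\ge\sigma^2\|q\|^2+\dist(p,\Omega_P)^2.
\]
In particular $\dist(p,\Omega_P)\le r$, so $\|q\|\ge\dist(p,\Omega_P)/\kappa_f(r)$ by \eqref{semif}. Consequently
\[
D_{k+1}\le\|x-p\|+\dist(p,\Omega_P)\le\Big(\delta+\frac{\kappa_f(r)}{\sqrt{\kappa_f(r)^2+\sigma^2}}\Big)D_k,
\]
which implies $(a)$.
\end{proof}

\begin{remark}
The proof in \cite{Niu} also needs the hypothesis of $(b)$, with $B_r$ centered at $(w^*,z^*,x^*)$. It infers this for all $k$ from convergence, which gives it only for large $k$. For example, take $F=[0,1]$, $Q=1$, $c=10$, $x^0=1$, $r=2$ and $\sigma_k=0.01$, and solve the subproblems exactly. The first two iterates lie in $(0,1)$, so $z^1=z^2=0$, while $z^*=-10$. For iterates outside $B_r$, we make no claim about a constant that is valid only on $B_r$. The global constant of Theorem \ref{thm:main} covers all iterates and closes this gap.
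\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have derived the convergence theorem for the SSsNAL method from two inequalities. The error inequality \eqref{error} comes from a check at finitely many vertices, and the descent inequality \eqref{descent} comes from completing a square. The estimates hold from every initial point and need only the relative stopping criterion. Since the proof uses neither the inner solver nor the particular form of $F$, it applies to every convex quadratic program over a nonempty polytope.

\begin{thebibliography}{99}

\bibitem{CV} C. Cortes and V. Vapnik, Support-vector networks, \emph{Mach. Learn.} 20 (1995), 273--297.

\bibitem{Vapnik} V. Vapnik, \emph{Statistical Learning Theory}, Wiley, New York, 1998.

\bibitem{Niu} D. Niu, C. Wang, P. Tang, Q. Wang and E. Song, A sparse semismooth Newton based augmented Lagrangian method for large-scale support vector machines, arXiv:1910.01312, 2019.

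\bibitem{Sun} J. Sun, \emph{On Monotropic Piecewise Quadratic Programming}, Ph.D. thesis, University of Washington, 1986.

\bibitem{Robinson} S. M. Robinson, Some continuity properties of polyhedral multifunctions, \emph{Math. Programming Stud.} 14 (1981), 206--214.

\bibitem{RockALM} R. T. Rockafellar, Augmented Lagrangians and applications of the proximal point algorithm in convex programming, \emph{Math. Oper. Res.} 1 (1976), 97--116.

\bibitem{RockPPA} R. T. Rockafellar, Monotone operators and the proximal point algorithm, \emph{SIAM J. Control Optim.} 14 (1976), 877--898.

\bibitem{Luque} F. J. Luque, Asymptotic convergence analysis of the proximal point algorithm, \emph{SIAM J. Control Optim.} 22 (1984), 277--293.

\bibitem{Zhang} Y. Zhang, N. Zhang, D. Sun and K.-C. Toh, An efficient Hessian based algorithm for solving large-scale sparse group Lasso problems, arXiv:1712.05910, 2017.

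\bibitem{LST} X. Li, D. Sun and K.-C. Toh, An asymptotically superlinearly convergent semismooth Newton augmented Lagrangian method for linear programming, arXiv:1903.09546, 2019.

\bibitem{WangLin} P.-W. Wang and C.-J. Lin, Iteration complexity of feasible descent methods for convex optimization, \emph{J. Mach. Learn. Res.} 15 (2014), 1523--1548.

\bibitem{Dolgopolik} M. V. Dolgopolik, Nonlocal error bounds for piecewise affine functions, arXiv:2210.02606, 2022.

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{SS} M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, \emph{Set-Valued Anal.} 7 (1999), 323--345.

\bibitem{TSS} R. Tomioka, T. Suzuki and M. Sugiyama, Super-linear convergence of dual augmented Lagrangian algorithm for sparsity regularized estimation, \emph{J. Mach. Learn. Res.} 12 (2011), 1537--1586.

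\bibitem{ZC} X.-Y. Zhao and L. Chen, On the linear and asymptotically superlinear convergence rates of the augmented Lagrangian method with a practical relative error criterion, arXiv:1910.06937, 2019.

\bibitem{LPM} H. A. Le Thi, T. Pham Dinh and L. D. Muu, Exact penalty in DC programming, \emph{Vietnam J. Math.} 27 (1999), 169--178.

\bibitem{LPN} H. A. Le Thi, T. Pham Dinh and H. V. Ngai, Exact penalty and error bounds in DC programming, \emph{J. Global Optim.} 52 (2012), 509--535.

\end{thebibliography}

\end{document}
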